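\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}[1]{\mathcal{I}(#1)}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{\bf Online Learning of Facility Locations with\\ Bandit Feedback and Migration Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Facility location game a learner repeatedly opens a subset of $N$ sites and pays adversarial opening and connection costs. Pasteris et al.\ gave an efficient algorithm whose loss over $T$ trials is $O(\ln T)$ times that of the best fixed subset, plus a term of order $\sqrt T\ln T$. It sees every cost and changes its subset for free, and they asked whether either assumption can be dropped. We drop both at once and improve the dependence on $T$. Our learner sees only its own total loss, pays for every migration, and takes $O(N)$ time per trial. For each fixed $\eps>0$ its expected cost is at most $(1+\eps)\ln T$ times the optimum, plus a term polynomial in $N$ and $\ln T$. This is one point on a trade-off whose leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that under bandit feedback a ratio of order $\ln T$ is necessary even with unlimited computation.
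\end{abstract}

\section{Introduction}
We study where to run a service when little is observed and every change has a price. There are $N$ sites and $T$ trials. On each trial a learner opens some sites, and is charged their opening costs together with the smallest of their connection costs to the current user. The costs are unknown beforehand, vary arbitrarily, and need not come from a metric.

This game was introduced by Pasteris, He, Vitale, Wang and Herbster \cite{source}, with edge computing as a motivating example. Their efficient learner comes within a factor $O(\ln T)$ of the best fixed set, up to an additive term of order $\sqrt T\ln T$. They left two theoretical problems open. One is \emph{bandit feedback}, in the hardest form of which only the total charge is revealed. The other is the \emph{migration cost} of changing the open sites.

We solve the two problems together. The approximation ratio is $(1+\eps)\ln T$, and the additive term is \emph{polylogarithmic} in $T$. By comparison, exact regret for bandits with switching costs is of order $T^{2/3}$, up to logarithms, even with two actions \cite{ddkp}. Our guarantee holds on every interval of trials, so it also covers comparators that move. We further prove that bandit feedback forces a logarithmic ratio for information-theoretic reasons. With full information the only obstacle is computational.

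There are three difficulties. First, trying out a set can cost far more than the optimum. Second, a total charge does not separate opening costs from connection costs. Third, a learner that can afford to migrate only after accumulating some loss holds different sets for different lengths of time, so it never measures two sets over the same period. Our main tool is a way of comparing two sets over a period whose end is visible only while playing one of them, or while playing a third set.

\subsection{Related Work}
The closest work is \cite{source}. Later papers study online learning of $k$ centres in a metric space \cite{fps,hgkp}. Among these, Christou, Skoulakis and Cevher \cite{csc} allow moving costs and obtain a ratio logarithmic in the size of the space. In all of them the learner observes the users. Coester, Huang and Mitzenmacher \cite{chm} compete with a moving optimum, but see the users before placing the centres.

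For linear losses, an offline approximation algorithm and an exploration basis give a bandit learner with additive term $O(T^{2/3})$ \cite{kkl,garber,hhll}. Our losses are not linear in polynomially many features, so these reductions do not apply.

Bandit \emph{maximisation} of submodular rewards is well developed \cite{sg,niazadeh,summax}. Quinn and Aggarwal \cite{qa} show that giving up a little of the approximation factor can make the additive term independent of $T$. As in \cite{niazadeh,qa}, we estimate an update direction by sampling one term of a signed sum. In maximisation, however, an exploratory trial forfeits at most the comparator's reward. Minimisation has no such protection, and these papers do not charge for migration.

Switching costs in bandit problems are usually handled by playing in batches \cite{adt,dong}. Batches of length $\tau$ lead to an additive term of order at least $\tau+T/\tau\ge\sqrt T$. Gan \cite{gan} refines the logarithmic factors in the $T^{2/3}$ rate using dyadic windows around a switch.

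We borrow several tools: online gradient ascent \cite{zinkevich}, the rounding with probabilities $1-e^{-y_i}$ \cite{dry}, and the dyadic intervals of a Fenwick tree \cite{fenwick}. Measuring a period by subtracting two continuations is in the spirit of the performance difference lemma \cite{kl}. Our lower bound hides a set behind a parity, as is done for statistical queries \cite{kearns}.

\subsection{Structure of the Paper}
Section \ref{result} states the problem and our bounds, and Section \ref{algo} builds the algorithm. Appendix \ref{dev} states the steps of the analysis, which Appendix \ref{proofs} proves in order. Appendix \ref{fail} contains the lower bounds.

\subsection{Definitions}
Let $[N]:=\{1,\dots,N\}$ and $x_+:=\max(x,0)$. We write $\ind{\cdot}$ for an indicator and $\|\cdot\|$ for the Euclidean norm. For a set $X$, let $X+i:=X\cup\{i\}$ and $X-i:=X\setminus\{i\}$. The interval of trials $s+1,\dots,s'$ is written $(s,s']$. For a sequence or vector $z$ and a set of indices $J$, let $z(J):=\sum_{t\in J}z_t$. For set functions $f_1,f_2,\dots$, let $f(X)$ be the sequence $(f_t(X))_t$ and let $f_J(X)$ be its sum over $J$. For $y\in[0,\infty)^N$, $X\sim y$ means that $X$ contains each $i$ independently with probability $1-e^{-y_i}$. Running times count arithmetic operations, elementary functions and random draws at unit cost.

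\section{Problem Description and Result}\label{result}
Learner knows $N$ and bounds $C,D,M$. Before play, Nature fixes opening costs $c^t\in[0,C]^N$ and connection costs $d^t\in[0,D]^N$ for all trials. The loss of a non-empty $X\subseteq[N]$ on trial $t$ is
\[\ell_t(X):=\sum_{i\in X}c^t_i+\min_{i\in X}d^t_i .\]
On trial $t$:
\begin{enumerate}
\item Learner selects a non-empty set $X^t$.
\item If $X^t\ne X^{t-1}$, Learner pays a migration cost of at most $M$.
\item Learner pays $\ell_t(X^t)$ and observes this number only.
\end{enumerate}
Let $\cost$ be everything Learner pays in $T$ trials. Put $L^*:=\min_{X\neq\emptyset}\sum_{t\le T}\ell_t(X)$ and $U:=2(NC+D+M)$.

\begin{theorem}\label{main}
For all $\alpha\ge1$ and $\eps\in(0,1/2]$ there is an algorithm for Learner, using $O(N)$ space and $O(N)$ time per trial, such that for every $T$
\begin{equation}\label{bound}
\E[\cost]\le\rho\,\big(L^*+Ue^{-\alpha}T\big)+U\,(N\alpha/\eps)^{O(1/\eps)},\qquad \rho=(1+\eps)\alpha+O(\eps^{-3}).
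\end{equation}
The same bound holds on every interval of trials, with $\cost$, $L^*$ and $T$ referring to that interval.
\end{theorem}

Fix $\eps$ and apply the theorem with $\eps/2$ and $\alpha=\ln T$, using $\cost\le UT$ for bounded $T$. This gives
\begin{equation}\label{headline}
\E[\cost]\le(1+\eps)\ln(T)\,L^*+U\cdot\mathrm{poly}(N,\ln T).
\end{equation}
Against a comparator that changes $k$ times, the last term is multiplied by $k+1$. A smaller $\alpha$ is better when the optimum is large. For example, if $L^*=\Omega(UT)$ then a constant $\alpha$ gives a constant ratio.

The polynomial in \eqref{headline} has large degree. Without migration costs a simpler algorithm does better.

\begin{theorem}\label{free}
If $M=0$, Theorem \ref{main} holds with $\rho=(1+\eps)(\alpha+4)$ and with $O(UN^5\alpha^3/\eps^4)$ as the last term of \eqref{bound}.
\end{theorem}

For comparison, the full-information bound of \cite{source} against a set $X^*$ has ratio $O(\ln T)$ and additive term $O(|X^*|(C+D)\ln(T)\sqrt{T\ln N})$. Its dependence on $N$ is better than ours, so our additive terms are smaller only for long horizons.

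Appendix \ref{fail} shows that the ratio is tight in two senses. The coefficient of $\alpha$ in $\rho$ cannot be brought below $1$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with full information and $M=0$. Also, for any fixed $\delta>0$, every bandit learner with additive term $\mathrm{poly}(N)\,T^{1-\delta}$ has ratio $\Omega(\ln T)$, whatever its running time.

\section{The Algorithm}\label{algo}
We begin with a normal form for the losses and the algorithm for $M=0$. We then develop measurements that need few migrations, and assemble the main algorithm from them. Until Appendix \ref{fail} we assume $\eps\le1/24$, which suffices after rescaling.

\subsection{Cover Losses}\label{normal}
\begin{definition}
A ``cover loss'' is a function $\ell_t=c_t+g_t$ from all subsets of $[N]$ into $[e^{-\alpha},1]$, where
\[c_t(X)=\sum_{i\in X}c^t_i,\qquad g_t(X)=\sum_{B\subseteq[N]}m^t_B\,\ind{X\cap B=\emptyset},\qquad c_i^t,\,m^t_B\ge0 .\]
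\end{definition}
For non-empty $X$ we have $\min_{i\in X}d_i^t=\int_0^{C+D}\ind{X\cap\{i:d^t_i\le x\}=\emptyset}\,dx$. This formula gives the empty set the loss $C+D$. Learner simulates the empty set by playing $\{1\}$, which costs no more, and recording $C+D$. Dividing each loss by $U$ and adding $e^{-\alpha}$ then gives a cover loss, and a migration costs at most $1$.

From now on $\ell_t$ denotes a cover loss. We use nothing else about it, so our results also allow many users per trial.

Both algorithms restart at the beginning of each \emph{epoch}. Within an epoch they keep a set $Q$ of candidate sites, a vector $y\in[0,u]^N$ that vanishes outside $Q$, and counters $\chi\in\mathbb R^N$. They usually play $X\sim y$. An \emph{ascent step} along $\hat\sigma$ replaces $y$ by $y+\eta\hat\sigma$ and clips each coordinate to $[0,u]$. Define
\[b^t_i:=g_t(X)-g_t(X+i),\qquad \pi_i^t:=g_t(Q-i)-g_t(Q).\]
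We would like to move $y_i$ along $b^t_i-c^t_i$, but $c^t_i$ is not observable. In its place we use $\ell_t(Q)-\ell_t(Q-i)=c^t_i-\pi^t_i$. While $Q$ contains the comparator, the error $\pi_i^t$ either helps us or can be charged to the comparator. The counters remove expensive sites, which keeps $Q$ affordable to play.

\subsection{An Algorithm for when Migration is Free}
Put $u:=\alpha$, $H:=4N^2/\eps$, $L:=2N\alpha^2H^2/\eps^2$ and $\eta:=u\sqrt N/(H\sqrt{2L})$. Each site is either \emph{free} or \emph{pinned}. On trial $t$, given $X$, define for each free site
\[\xi_i:=\ell_t(Q)-\ell_t(Q-i),\qquad \sigma_i:=\ell_t(X)-\ell_t(X+i)-\ind{i\in X}\,\xi_i .\]
For pinned sites put $\xi_i=\sigma_i=0$. Algorithm \ref{alg1} forms unbiased estimates of these vectors.

\begin{algorithm}[ht]\caption{One epoch when $M=0$}\label{alg1}
Set $Q\gets[N]$, $y\gets0$, $\chi\gets0$, with all sites free. Until the loss in this epoch reaches $L$:
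\begin{itemize}
\item Draw $X\sim y$. With probability $\eps/N$ also draw a uniform site $i$ and a uniform entry of the list $(X,\,X+i,\,Q,\,Q-i)$.
\item If a free site $i$ was drawn, play that entry. Compute $\hat\sigma_i,\hat\xi_i$ from the formulas for $\sigma_i,\xi_i$, using $H$ times the observed loss for that entry and $0$ for the other three. Otherwise play $X$. All remaining coordinates of $\hat\sigma,\hat\xi$ are $0$.
\item Take an ascent step along $\hat\sigma$ and add $\hat\xi$ to $\chi$.
\item If $\chi_i>L$, pin $i$ with $y_i\gets0$ and delete it from $Q$. If $\chi_i<-L$, pin $i$ with $y_i\gets u$.
\end{itemize}
\end{algorithm}

\subsection{Measuring a Set with One Migration}\label{measure}
For the main algorithm put
\[u:=\alpha+10/\eps^3,\quad h:=1+\lceil\alpha/\ln2\rceil,\quad n:=4Nuh,\quad K:=n^{3+3/\eps},\quad r:=\lceil n^2K\rceil,\quad\lambda:=rn .\]
The \emph{level} $\nu(s)$ of an integer $s\ge0$ is the largest $\nu\le h-1$ such that $2^\nu$ divides $s$. Its \emph{window} is $W(s):=(s,s+2^{\nu(s)}]$.

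\begin{definition}
A ``clock'' on an interval $J$ is a sequence $a_t\in[e^{-\alpha},1]$. It divides $J$ into consecutive ``steps'' $P_1,P_2,\dots$. A step that starts after trial $s$ ends at the first $t$ for which $a((s,t])\ge1$, or $t$ is the end of $W(s)$, or $t$ is the end of $J$. If this step is $P_k$, we put $W_k:=W(s)$ and $R_k:=W_k\setminus P_k$.
\end{definition}

The clock will be the loss that Learner is currently suffering. The end of $P_k$ is then invisible to a learner that plays another set $A'$. However, the end of $W_k$ is known in advance, and
\[\ell_{P_k}(A')=\ell_{W_k}(A')-\ell_{R_k}(A').\]
Either term on the right can be observed by migrating to $A'$ when the relevant interval begins. The terms may be huge, so we truncate them, in two different ways.

For the first, take $\ell(A)$ as the clock on $J$ and define
\begin{equation}\label{delta}
\Delta_J(A,A'):=\ell_J(A)-\sum_k\Big[\big(1+\tfrac2n\big)\min\big(\ell_{W_k}(A'),n\big)-\min\big(\ell_{R_k}(A'),n\big)\Big].
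\end{equation}
This is a substitute for $\ell_J(A)-\ell_J(A')$.

The second compares two sets when neither of them is the clock. Let $\psi$ be the concave function with $\psi(0)=0$ and
\[\psi'(x)=1\ \ (x\le n^3),\qquad \psi'(x)=1+\eps-\eps\,\frac{\ln x}{\ln n^3}\ \ (n^3\le x\le K),\qquad\psi'(x)=0\ \ (x\ge K).\]
For a given clock and a non-negative sequence $z$, define
\begin{equation}\label{F}
F[z]:=\sum_k\big[\psi(z(W_k))-\psi(z(R_k))\big].
\end{equation}

\subsection{The Main Algorithm}
An epoch consists of \emph{runs}, during each of which $y$ and $Q$ are fixed. For a run, draw $X_1,\dots,X_r\sim y$ independently. The \emph{plain run} plays $X_1$ until its accumulated loss reaches $n$, then does the same with $X_2$, and so on up to $X_r$. The intervals $I_1,\dots,I_r$ that it spends on these sets are its \emph{segments}, and $I$ is their union.

Let $P_k,W_k,R_k$ and $F$ refer to $I$, with the loss of the plain run as the clock. Let $V_k$ be the shortest prefix of $W_k$ on which $Q$ has loss at least $K$, or all of $W_k$ if there is none. For $i\in Q$ define
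\begin{align*}
\gamma_i&:=\sum_{j\le r}\Delta_{I_j}(X_j,X_j+i), & \phi_i&:=F[\ell(Q)]-F[\ell(Q-i)],\\
\sigma_i&:=\eps\gamma_i-\phi_i, & \xi_i&:=\sum_k\Delta_{V_k}(Q,Q-i).
\end{align*}
For $i\notin Q$ these are all $0$. Each $\Delta$ uses its own clock and steps, as in \eqref{delta}. Informally, $\gamma_i$ is the benefit of adding $i$, $\phi_i$ is its opening cost, and $\xi_i$ is the evidence for deleting it. These numbers are determined by the $X_j$ and Nature's sequence, whether or not the plain run is played.

By \eqref{delta} and \eqref{F}, each $\sigma_i$ and $\xi_i$ is a sum of signed \emph{terms}. A term involves one set on one interval and has magnitude at most $K+1$. Any single term can be found by a \emph{probe}:
\begin{itemize}
\item For a term of $\gamma_i$ or $\phi_i$, follow the plain run until the term's interval begins. Then play the term's set until the interval ends or the truncation level, $n$ or $K$, is reached.
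\item For a term of $\Delta_{V_k}(Q,Q-i)$, follow the plain run until $W_k$ begins, and then play $Q$ until the term's interval begins. Finish in the same way.
\end{itemize}
The leading term $\ell_J(A)$ of a $\Delta$ is found by playing $A$ throughout $J$. If the requested step turns out not to exist, the probe stops and the term is $0$. By Theorem \ref{compare}(a), all terms can be indexed, through their site, type, and segment and step numbers, by a fixed set $\mathcal T$ of size $O(Nh^2\lambda K)$. Put
\[H:=|\mathcal T|(K+1)/\eps,\qquad q:=\lceil Nu^2H^2/(\eps\lambda)^2\rceil,\qquad L:=q\lambda,\qquad\eta:=u\sqrt N/(H\sqrt q).\]

\begin{algorithm}[ht]\caption{One epoch of the main algorithm}\label{alg2}
Set $Q\gets[N]$, $y\gets0$, $\chi\gets0$. Perform $q$ runs, each as follows:
\begin{itemize}
\item Draw $X_1,\dots,X_r\sim y$. Independently, with probability $\eps$, draw a uniform index from $\mathcal T$.
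\item If an index was drawn and its site is in $Q$, probe its term. Put $|\mathcal T|/\eps$ times the term in the coordinate of $\hat\sigma$ or $\hat\xi$ to which it belongs. Otherwise play the plain run. All remaining coordinates of $\hat\sigma,\hat\xi$ are $0$.
\item Take an ascent step along $\hat\sigma$ and add $\hat\xi$ to $\chi$.
\item If $\chi_i>hL$, delete $i$ from $Q$ and set $y_i\gets0$.
\end{itemize}
\end{algorithm}

In Algorithm \ref{alg2} the vectors $\hat\sigma,\hat\xi$ are unbiased estimates of $\sigma,\xi$ and have norm at most $H$. Every run takes at least one trial, and each $X_j$ can be drawn when it is first needed. Hence the space and the time per trial are $O(N)$.

\section{Conclusions and Further Work}
The Facility location game can be played with the optimal order of approximation and a polylogarithmic additive term, even when only totals are seen and migration is charged. The following questions remain.
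\begin{itemize}
\item What is the best dependence on $N$ in the additive term?
\item With migration costs, can that term be polynomial in $1/\eps$?
\item What is possible under a hard limit on how far facilities move in one trial?
\end{itemize}

\appendix
\section{The Development of the Strategy}\label{dev}
Fix a comparator $X^*$, and let $y^*_i:=u\,\ind{i\in X^*}$. Let $\ell_{\rm ep}(X^*)$ be its loss during one epoch. Statements about an epoch hold for every starting trial and every infinite sequence of cover losses.

\subsection{Tools for Both Algorithms}
\begin{theorem}\label{epochs}
Suppose every epoch costs Learner at most $\bar L$, and $\bar L\le\rho\,\E\,\ell_{\rm ep}(X^*)$. Then Learner's expected cost on any interval $J$ is at most $\rho\,\ell_J(X^*)+(\rho+1)\bar L$.
\end{theorem}

\begin{theorem}\label{ogd}
Let $z_1,z_2,\dots$ be adapted random vectors in $\mathbb R^N$, and let $\kappa$ be a bounded stopping time such that $\sum_{j\le\kappa}\|z_j\|^2\le Z^2$ always.
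\begin{enumerate}
\item[(a)] $\E\|\sum_{j\le\kappa}(z_j-\E[z_j\mid\text{past}])\|\le Z$.
\item[(b)] Ascent steps along the $z_j$ with $\eta=u\sqrt N/Z$ satisfy $\sum_{j\le\kappa}z_j\cdot(y^*-y^j)\le u\sqrt NZ$, where $y^j$ is the iterate before step $j$. This remains true if coordinates of $y$ are set to those of $y^*$ between steps.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{cover}
On every trial $\sum_{i\in X^*}b^t_i\ge g_t(X)-g_t(X^*)$. If $X^*\subseteq Q$ then also
\[\sum_{i\in Q\setminus X^*}\pi^t_i\le g_t(X^*),\qquad\sum_{i\in Q\setminus X^*}\big(\ell_t(Q)-\ell_t(Q-i)\big)\ge\ell_t(Q)-\ell_t(X^*).\]
\end{theorem}

\subsection{The Game without Migration Costs}
\begin{theorem}\label{ep1}
An epoch of Algorithm \ref{alg1} satisfies $(1-5\eps)L\le(\alpha+4)\,\E\,\ell_{\rm ep}(X^*)$.
\end{theorem}

\subsection{The Game with Migration Costs}
The first two theorems control the effect of truncation. Put $\delta:=2h/n=1/(2Nu)$.

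\begin{theorem}\label{compare}
(a) A clock $a$ divides $J$ into at most $h(a(J)+1)$ steps. (b) For all sets $A,A'$,
\[(1+\delta)\big(\ell_J(A)-\ell_J(A')\big)-\delta\ell_J(A)-2h\ \le\ \Delta_J(A,A')\ \le\ \sum_{t\in J}\big(\ell_t(A)-\ell_t(A')\big)_+ .\]
\end{theorem}

\begin{theorem}\label{weights}
Let $F$ be defined by any clock on $I$, and put $G[z]:=\sum_k\min(z(W_k),K)$.
\begin{enumerate}
\item[(a)] For non-negative $z,z'$ we have $F[z]-F[z']\le\sum_{t\in I}(z_t-z'_t)_++hK$.
\item[(b)] If $0\le v\le z$ and $v(P_k)\le2n+2$ for every $k$, then
\[F[z]-F[z-v]\ge(1-2\eps)\,v(I)-3G[z]/n^2-hK.\]
\end{enumerate}
\end{theorem}

The length of a segment depends on the set played, so the set in use on a given trial is not distributed as $X\sim y$. The next theorem deals with this bias.

\begin{theorem}\label{segment}
Let $X\sim y$, and let $J$ be its segment, starting after a fixed trial $s$. For $t>s$ put $v^t_i:=c_i^t\,\ind{c_i((s,t-1])<n}$. Then
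\[\E\Big[\sum_iy_i\,v_i(J)+\frac{10}{\eps^2}\,g_J(X)\Big]\ge(1-2\eps)n .\]
\end{theorem}

\begin{theorem}\label{run}
Condition on the past at the start of a run with $X^*\subseteq Q$, and write $G:=G[\ell(Q)]$.
\begin{enumerate}
\item[(a)] $\E\,\sigma\cdot(y^*-y)\ge(1-8\eps)\lambda-(1+2\eps)u\,\E\,\ell_I(X^*)-\eps\,\E G/(15Nh^2)$.
\item[(b)] $\xi_i\le h(\ell_I(X^*)+\eps\lambda)$ for every $i\in X^*$.
\item[(c)] $G\le2\sum_{i\notin X^*}\xi_i+4h\,\ell_I(X^*)+9Nh^2\lambda$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ep2}
An epoch of Algorithm \ref{alg2} costs at most $(1+\eps)L$, including migrations, and
\[(1-\eps)(1-12\eps)L\le(1+2\eps)(u+1)\,\E\,\ell_{\rm ep}(X^*).\]
\end{theorem}

\section{Proofs}\label{proofs}
\subsection{Proof of Theorem \ref{epochs}}
Replace every loss function after $J$ by the constant $e^{-\alpha}$. This does not affect play in $J$. An epoch already in progress when $J$ begins costs at most $\bar L$. To each epoch that begins in $J$, apply the hypothesis conditionally on the past. These epochs are disjoint. On the part of the last one that lies after $J$, the comparator has the same loss as Learner, which is at most $\bar L$. So their expected cost is at most $\rho(\ell_J(X^*)+\bar L)$. \done

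\subsection{Proof of Theorem \ref{ogd}}
Martingale differences are orthogonal, so the vector in (a) has expected squared norm at most $Z^2$. For (b), neither clipping nor setting $y_i$ to $y_i^*$ increases the distance to $y^*$. Hence
\[2\eta\,z_j\cdot(y^*-y^j)\le\|y^j-y^*\|^2-\|y^{j+1}-y^*\|^2+\eta^2\|z_j\|^2 .\]
Summing gives the bound $Nu^2/(2\eta)+\eta Z^2/2=u\sqrt NZ$. \done

\subsection{Proof of Theorem \ref{cover}}
A set $B$ that misses $X$ and meets $X^*$ contributes $m^t_B$ to $b^t_i$ for some $i\in X^*$. This proves the first claim. Next, $\pi^t_i$ is the total weight of the sets $B$ with $B\cap Q=\{i\}$. For $i\in Q\setminus X^*$ these families are disjoint, and their members meet $Q$ and miss $X^*$. So $\sum_{i\in Q\setminus X^*}\pi_i^t\le g_t(X^*)-g_t(Q)$. Both remaining claims follow, since $\ell_t(Q)-\ell_t(Q-i)=c^t_i-\pi^t_i$. \done

\subsection{Proof of Theorem \ref{ep1}}
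Call a pin \emph{wrong} if it sets $y_i\neq y^*_i$. Sums over $t$ range over the trials of the epoch, up to and including the first one that ends with a wrong pin. Put $\opt:=\E\sum_t\ell_t(X^*)\le\E\,\ell_{\rm ep}(X^*)$. On these trials $X^*\subseteq Q$, pinned sites have $y_i=y_i^*$, and the sites of $Q\setminus X^*$ are free. The estimates have norm at most $H$ times the observed loss. So Theorem \ref{ogd} applies with $Z=H\sqrt{2L}$, and $u\sqrt NZ=\eps L$.

\emph{The loss of $X$.} For a free site, $\sigma_i=b^t_i-c^t_i+\ind{i\in X}\pi^t_i$. Condition on the past. By convexity of the exponential, and since $\sum_Bm_B^t=g_t(\emptyset)\le1$,
\begin{align*}
\E\,b^t\cdot(y^*-y)&=\sum_Bm^t_Be^{-y(B)}\big(y^*(B)-y(B)\big)\\
&\ge\sum_Bm^t_B\big(e^{-y(B)}-e^{-y^*(B)}\big)\ge\E g_t(X)-g_t(X^*)-e^{-\alpha}.
\end{align*}
Also $c^t\cdot(y-y^*)\ge\E c_t(X)-\alpha c_t(X^*)$. By Theorem \ref{cover} the $\pi$ terms contribute at least $-\alpha g_t(X^*)$. Since $e^{-\alpha}\le\ell_t(X^*)$, we get $\E\,\sigma\cdot(y^*-y)\ge\E\ell_t(X)-(\alpha+2)\ell_t(X^*)$. Theorem \ref{ogd}(b) gives
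\[\E\sum_t\ell_t(X)\le(\alpha+2)\opt+\eps L .\]

\emph{Exploration.} For free $i$ we have $\ell_t(X+i)\le\ell_t(X)+\ell_t(Q)$ and $\ell_t(Q-i)=\ell_t(Q)-\xi_i$. So the expected loss on a trial exceeds $\ell_t(X)$ by at most $\frac\eps N\big(\ell_t(Q)-\frac1{4N}\sum_i\xi_i\big)$. As $|\chi_i|\le L+H\le2L$ always, we have $|\E\sum_t\xi_i|\le2L$. Theorem \ref{cover} then gives $\E\sum_t\ell_t(Q)\le\opt+2NL$. The total excess is therefore at most $\opt+3\eps L$.

\emph{Wrong pins.} We have $\xi_i\le\ell_t(X^*)$ for $i\in X^*$, and $-\xi_i\le\pi_i^t\le\ell_t(X^*)$ for $i\notin X^*$. So a wrong pin implies $L\le\sum_t\ell_t(X^*)+\|\sum_t(\hat\xi-\xi)\|$. By Theorem \ref{ogd}(a), its probability $p$ satisfies $pL\le\opt+\eps L$.

If no pin is wrong, Learner's loss on the trials considered is at least $L$. Hence $(1-p)L\le(\alpha+3)\opt+4\eps L$. Adding the bound on $pL$ completes the proof. \done

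\subsection{Proof of Theorem \ref{compare}}
We first record three properties of windows, which follow from the definition of $\nu$.
\begin{enumerate}
\item[(W1)] Windows of one level are disjoint, so a trial lies in at most $h$ windows. In particular, at most $h$ of the $W_k$ extend beyond $J$, since each such window contains the last trial of $J$.
\item[(W2)] If $s<s'<s+2^{\nu(s)}$ then $W(s')\subseteq W(s)$.
\item[(W3)] If $\nu(s)<h-1$ then $\nu(s+2^{\nu(s)})>\nu(s)$.
\end{enumerate}

(a) Suppose that $a(P_k)<1$ and $P_k$ is not the last step. Then $P_k=W_k$. Its level is below $h-1$, because $2^{h-1}e^{-\alpha}\ge1$, and by (W3) the next step has a higher level. So there are no $h$ consecutive steps of this kind. There are at most $a(J)+1$ other steps, and the last step is one of them.

(b) Let $z:=\ell(A')$. The $k$th bracket in \eqref{delta} is $x_k+x'_k$, where
\[x_k:=\min(z(W_k),n)-\min(z(R_k),n)\in[0,z(P_k)],\qquad x_k':=\tfrac2n\min(z(W_k),n).\]
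If $z(W_k)\le n$ then $x_k=z(P_k)$. Otherwise $x_k'=2\ge\ell_{P_k}(A)$. In both cases the bracket is at least $\sum_{t\in P_k}\min(z_t,\ell_t(A))$, which gives the upper bound. By (W1), $\sum_kx'_k\le\frac2n(h\,z(J)+hn)$. So the brackets sum to at most $(1+\delta)z(J)+2h$, which gives the lower bound. \done

\subsection{Proof of Theorem \ref{weights}}
Setting $z$ to zero outside $I$ changes at most $h$ brackets of \eqref{F}, by (W1). Each bracket lies in $[0,K]$, and by concavity it can only increase. So this operation raises $F$ by an amount in $[0,hK]$, and it does not raise $G$. It therefore suffices to prove both claims for sequences supported on $I$, without the term $hK$.

Call $j$ an \emph{ancestor} of $k$, written $j\prec k$, if $W_k\subseteq R_j$. By (W2), for $j<k$ either $j\prec k$ or $W_j\cap W_k=\emptyset$. So the steps form a forest with at most $h$ generations, and every $W_j\cap I$ and $R_j\cap I$ is a union of steps.

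(a) For $t\in P_k$, the derivative of $F[z]$ with respect to $z_t$ is
\begin{equation}\label{w}
w_k(z)=\psi'(z(W_k))-\sum_{j\prec k}\big[\psi'(z(R_j))-\psi'(z(W_j))\big].
\end{equation}
The ancestors $j_1<j_2<\cdots$ of $k$ give a chain $W_{j_1}\supseteq R_{j_1}\supseteq W_{j_2}\supseteq\dots\supseteq W_k$, along which $\psi'(z(\cdot))$ is non-decreasing. So the brackets in \eqref{w} are the lengths of non-overlapping subintervals of $[0,\psi'(z(W_k))]$. Hence $0\le w_k(z)\le1$, which proves (a).

(b) We have
\begin{equation}\label{integral}
F[z]-F[z-v]=\int_0^1\sum_kw_k(z-v+xv)\,v(P_k)\,dx,
\end{equation}
and the integrand is non-negative. Fix $x\in[\eps,1]$ and put $\mu:=z-v+xv$, so that $\eps v\le\mu\le z$. For an interval $V$ let $\bar\mu(V):=\sum_{P_k\subseteq V}\min(\mu(P_k),K)$. Since $\psi'$ is constant beyond $K$, we may replace $\mu$ by $\bar\mu$ when evaluating \eqref{w}. Steps with $\bar\mu(W_k)=0$ have $v(P_k)=0$, and we ignore them. For the others put
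\[\Pi_k:=\prod_{j\prec k}\frac{\bar\mu(W_j)}{\bar\mu(R_j)} .\]
As a function of the logarithm of its argument, $\psi'$ is Lipschitz with constant $\eps/\ln n^3$. So
\begin{equation}\label{wlow}
w_k(\mu)\ge\psi'(\mu(W_k))-\eps\,\frac{\ln\Pi_k}{\ln n^3}.
\end{equation}

The children $k$ of a step $j$ have disjoint windows inside $R_j$. Hence the sum of $\bar\mu(W_k)\Pi_k$ over them is at most $\bar\mu(W_j)\Pi_j$. The sum over the roots is $\bar\mu(I)\le G[z]$. Adding up the generations gives
\begin{equation}\label{gen}
\sum_k\bar\mu(W_k)\,\Pi_k\le h\,G[z].
\end{equation}

At most $G[z]/n^3$ steps have $\mu(W_k)>n^3$. Their total $v$-mass is at most $(2n+2)G[z]/n^3$. Every other step has $v(P_k)\le\bar\mu(W_k)/\eps$. By \eqref{gen}, those among them with $\Pi_k>n^3$ have total $v$-mass at most $hG[z]/(\eps n^3)$. All remaining steps have $w_k(\mu)\ge1-\eps$, by \eqref{wlow}.

Since $2n+2+h/\eps\le3n$, the integrand in \eqref{integral} is at least $(1-\eps)v(I)-3G[z]/n^2$. Integrating over $[\eps,1]$ proves (b). \done

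\subsection{Proof of Theorem \ref{segment}}
Put $p_i:=1-e^{-y_i}\le y_i$, and define
\[S_t:=\sum_{i\in X}v_i((s,t]),\qquad\Lambda_t:=\sum_ip_i\,v_i((s,t]).\]
Let $t_0$ be the first trial with $\Lambda_{t_0}\ge8n/\eps$; this is not random. Let $\theta$ be the minimum of $t_0$ and the first trial with $S_t\ge(1-\eps)n$. Either may be infinite, in which case we take limits. The increments of $\Lambda$ are at most $1$, so $\Lambda_\theta\le8n/\eps+1$.

The event $\{\theta\ge t\}$ is preserved when a site is removed from $X$. By independence, $\Pp(i\in X,\ \theta\ge t)\le p_i\,\Pp(\theta\ge t)$. Multiplying by $v^t_i$ and summing gives $\E S_\theta\le\E\Lambda_\theta$.

Let $\tau$ be the last trial of $J$, and let $\mathcal B$ be the event $g_J(X)>\eps n$. For $i\in X$ and $t\in J$ we have $v^t_i=c^t_i$. So outside $\mathcal B$ we have $S_\tau=c_J(X)\ge(1-\eps)n$, and hence $\theta\le\tau$. It follows that
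\[\E\Lambda_\tau\ge\E S_\theta-(8n/\eps+1)\,\Pp(\mathcal B).\]

Outside $\mathcal B$ we also have $S_\theta\ge(1-\eps)n$, unless $t_0$ is finite and $S_{t_0}<n$. The variable $S_{t_0}$ has mean $\Lambda_{t_0}$ and is a sum of independent terms in $[0,n+1]$. By Chebyshev's inequality this exception has probability at most $4(n+1)/\Lambda_{t_0}\le\eps$. So $\E S_\theta\ge(1-2\eps)n-n\,\Pp(\mathcal B)$, and
\[\E\Lambda_\tau\ge(1-2\eps)n-(10n/\eps)\,\Pp(\mathcal B).\]
Finally, $\Lambda_\tau\le\sum_iy_iv_i(J)$ and $\Pp(\mathcal B)\le\E g_J(X)/(\eps n)$. \done

\subsection{Proof of Theorem \ref{run}}
(a) Define $v_i$ on each segment as in Theorem \ref{segment}, and as $0$ outside $I$. Its mass on a segment is at most $n+1$, and a step meets at most two segments. So $v_i(P_k)\le2n+2$.

\emph{Opening costs.} Let $i\in Q$ and $z:=\ell(Q)$, so that $\ell(Q-i)=z-c_i+\pi_i$. Theorem \ref{weights}(a) gives
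\[\phi_i\le c_i(I)+hK,\qquad F[\ell(Q-i)]-F[z-v_i]\le\pi_i(I)+hK .\]
Combining the second inequality with Theorem \ref{weights}(b) gives
\[\phi_i\ge(1-2\eps)v_i(I)-\pi_i(I)-3G/n^2-2hK .\]
Use the upper bound on $\phi_i$ for $i\in X^*$ and the lower bound for $i\in Q\setminus X^*$. With $c_i\ge v_i$ and Theorem \ref{cover} we obtain
\begin{equation}\label{open}
-\phi\cdot(y^*-y)\ge(1-2\eps)\sum_iy_iv_i(I)-u\,\ell_I(X^*)-Nu\,(3G/n^2+2hK).
\end{equation}

\emph{Connection costs.} Fix a segment $J=I_j$ with set $X=X_j$. Condition on the earlier segments, so that its start is fixed and $X\sim y$. By Theorem \ref{compare}(b),
\[b_i(J)-2c_i(J)-\delta(n+1)-2h\le\Delta_J(X,X+i)\le b_i(J).\]
Use the lower bound for $i\in X^*$ and the upper bound otherwise. Since $Nu(\delta(n+1)+2h)\le n+1$, Theorem \ref{cover} gives
\[\sum_{i\in Q}\Delta_J(X,X+i)(y_i^*-y_i)\ge u\,g_J(X)-2u\,\ell_J(X^*)-\sum_iy_ib_i(J)-(n+1).\]
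On any fixed trial,
\[\sum_iy_ib^t_i\le\alpha g_t(X)+\sum_Bm^t_B\,\ind{X\cap B=\emptyset}\,(y(B)-\alpha)_+ .\]
The last sum is non-negative. Its expectation is at most $e^{-\alpha}$, because $(x-\alpha)_+e^{-x}\le e^{-\alpha}$. The segment lies in a fixed interval of at most $(n+1)e^\alpha$ trials. So $\E\sum_iy_ib_i(J)\le\alpha\,\E g_J(X)+n+1$. Summing over the segments gives
\begin{equation}\label{conn}
\E\,\gamma\cdot(y^*-y)\ge(u-\alpha)\sum_j\E\,g_{I_j}(X_j)-2u\,\E\,\ell_I(X^*)-3\lambda .
\end{equation}

Add $\eps$ times \eqref{conn} to the expectation of \eqref{open}. Since $\eps(u-\alpha)=10/\eps^2$, Theorem \ref{segment} bounds the two positive terms together from below by $(1-2\eps)^2\lambda$. Our parameters satisfy $2NuhK\le\eps\lambda$ and $3Nu/n^2\le\eps/(15Nh^2)$. This proves (a).

(b) Put $K':=h(K+2)(n+2)$, and note that $NhK'\le\eps\lambda$. Each $V_k$ has $\ell_{V_k}(Q)\le K+1$, so it has at most $h(K+2)$ steps. Each bracket of \eqref{delta} lies in $[0,n+2]$. Hence $|\Delta_{V_k}(Q,Q-i)|\le K'$. We use this bound for the at most $h$ windows that extend beyond $I$. For the other windows, Theorem \ref{compare}(b) gives $\Delta_{V_k}(Q,Q-i)\le c_i(W_k)$. By (W1), $\xi_i\le h\,c_i(I)+hK'$, which proves (b).

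(c) Put $\Sigma_k:=\sum_{i\in Q\setminus X^*}\Delta_{V_k}(Q,Q-i)$. Theorems \ref{cover} and \ref{compare}(b), with $N\delta\le1/2$, give
\[\ell_{V_k}(Q)\le2\Sigma_k+4\ell_{W_k}(X^*)+4Nh .\]
We use this when $W_k\subseteq I$. For the other windows we use $\ell_{V_k}(Q)\le2\Sigma_k+3NK'$. There are at most $2h\lambda$ steps, and $G\le\sum_k\ell_{V_k}(Q)$. Summing and applying (W1) proves (c). \done

\subsection{Proof of Theorem \ref{ep2}}
A plain run costs at most $r(n+1)+r$. A probe follows part of the plain run, and then adds at most two migrations and a loss of $K+n+2$. So every run costs at most $\lambda+3r\le(1+\eps)\lambda$.

Let $\kappa\le q$ be the number of runs that begin with $X^*\subseteq Q$. It is a stopping time, and unlabelled sums below range over these runs. Put $\opt:=\E\sum\ell_I(X^*)$. Independently of the past and the $X_j$, no index is drawn with probability $1-\eps$, and the run then occupies exactly $I$. So $(1-\eps)\opt\le\E\,\ell_{\rm ep}(X^*)$. Theorem \ref{ogd} applies to both estimates with $Z=H\sqrt q$, and $u\sqrt NZ\le\eps L$.

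If $\kappa<q$, then $\chi_i>hL$ for some $i\in X^*$ after run $\kappa$. Split $\chi$ into the sum of the conditional means of its increments and a martingale. Theorems \ref{run}(b) and \ref{ogd}(a) give $hL\,\Pp(\kappa<q)\le h(\opt+\eps L)+\eps L$. Therefore
\begin{equation}\label{kappa}
\lambda\,\E\kappa\ge L-L\,\Pp(\kappa<q)\ge(1-2\eps)L-\opt .
\end{equation}

A counter stops changing when its site is deleted, so $\chi_i\le hL+H\le2hL$ always. Thus $\E\sum\xi_i\le2hL$ for every $i$, and Theorem \ref{run}(c) gives
\begin{equation}\label{Gtotal}
\E\sum G\le4NhL+4h\,\opt+9Nh^2L\le15Nh^2(L+\opt).
\end{equation}

Deletions before the end of run $\kappa$ only set coordinates of $y$ to those of $y^*$. So Theorem \ref{ogd}(b) gives $\E\sum\sigma\cdot(y^*-y)\le\eps L$. By Theorem \ref{run}(a), \eqref{kappa} and \eqref{Gtotal},
\[\eps L\ge(1-8\eps)\big((1-2\eps)L-\opt\big)-(1+2\eps)u\,\opt-\eps(L+\opt).\]
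Rearranging gives $(1-12\eps)L\le(1+2\eps)(u+1)\opt$. \done

\subsection{Proof of Theorems \ref{main} and \ref{free}}
Apply Theorem \ref{epochs} with $\bar L=(1+\eps)L$. For Algorithm \ref{alg2}, Theorem \ref{ep2} allows $\rho=(1+O(\eps))(u+1)$, and $L=n^{O(1/\eps)}=(N\alpha/\eps)^{O(1/\eps)}$. For Algorithm \ref{alg1} with $M=0$, an epoch costs at most $L+1\le\bar L$. Theorem \ref{ep1} allows $\rho=(1+O(\eps))(\alpha+4)$, and $L=32N^5\alpha^2/\eps^4$.

Multiplying by $U$ undoes the normalisation of Section \ref{normal}, and turns the best comparator's loss into $L^*+Ue^{-\alpha}T$. Dividing $\eps$ by a constant gives the stated bounds. \done

\section{The Failure of Smaller Ratios}\label{fail}
We return to the losses of Section \ref{result}, with $M=0$. The first bound places no limit on computation.

\begin{theorem}\label{info}
Let $C=D=1$. Let $k\le N$ and $R$ be positive integers with $32R\le\min\{T,(N/\log_2(8T))^k\}$. For every bandit learner there is a sequence of costs on which
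\[\E[\cost]\ge\frac{\log_2(T/(32R))}{8k}\,L^*+R .\]
This holds even if all opening costs are equal, constant and known.
\end{theorem}

\begin{proof}
Put $s:=\lfloor\log_2(T/(32R))\rfloor$, and let every opening cost be $8R/((s+1)T)$. Draw $X^*$ uniformly among the sets of size $k$. For each trial, independently, draw $B_t$ uniformly among the sets whose intersection with $X^*$ has odd size, and put $d^t_i:=\ind{i\notin B_t}$. Then $L^*\le8kR/(s+1)$.

Learner only finds out whether its set \emph{misses} $B_t$. A set $X\not\supseteq X^*$ misses with probability $2^{-|X|}$, and a set $X\supseteq X^*$ never misses. Consider a null game, independent of $X^*$, in which every set $X$ misses with probability $2^{-|X|}$. Stop it at the $4R$th miss or at trial $T$. The two games can be coupled to agree until a superset of $X^*$ misses in the null game. Consider three events in the stopped null game.
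\begin{enumerate}
\item A set larger than $\log_2(8T)$ misses. This has probability at most $1/8$.
\item A set of size at most $\log_2(8T)$ misses and contains $X^*$. This has probability at most $4R(\log_2(8T)/N)^k\le1/8$.
\item Sets of size at most $s$ are played more than $T/2$ times. The expected number of such plays is at most $4R\,2^s\le T/8$, so this has probability at most $1/4$.
\end{enumerate}
With probability at least $1/2$ none of them occurs. In the real game Learner then either misses $4R$ times, or opens at least $s+1$ sites on at least $T/2$ trials. Either way it pays at least $4R$. So its expected cost is at least $2R$ on some fixed sequence, and $2R\ge\frac{s+1}{8k}L^*+R$.
\end{proof}

Suppose a learner has additive term $N^aT^{1-\delta}$, for constants $a\ge1$ and $\delta\in(0,1)$. Take $N=\lfloor T^{\delta/(2a)}\rfloor$, $R=\lceil T^{1-\delta/2}\rceil$ and $k=\lceil2a/\delta\rceil+1$. For large $T$, Theorem \ref{info} forces its ratio to be $\Omega(\delta^2\ln(T)/a)$. With full information, in contrast, Hedge \cite{hedge} over all subsets has ratio $1$ and additive term $O(N^{3/2}\sqrt T)$.

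The second bound is the usual reduction from set cover. Dinur and Steurer \cite{ds} proved that, for every fixed $\delta'>0$, it is NP-hard to approximate set cover within $(1-\delta')\ln m$, where $m$ is the size of the instance.

\begin{theorem}
Fix $\delta\in(0,1)$. Suppose a polynomial-time learner with full information guarantees, for all $\alpha\geq1$,
\[\E[\cost]\le\rho\,(L^*+Ue^{-\alpha}T)+U\,\mathrm{poly}(N,\alpha)\,T^{1-\delta},\qquad\rho=(1-\delta)\alpha+O(1).\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take a set cover instance of size $m$ with optimum $k$. By duplicating elements, assume that it has exactly $m$ elements and $N\le m$ sets. Make each set a site of opening cost $C=1/m$. On each trial draw a uniform element, with connection cost $0$ to the sets containing it and $D=1$ to the others. Then $U\le4$ and $L^*\le kT/m$.

Complete each $X^t$ to a cover by adding one set for each uncovered element. Its size is at most $m\,\E[\ell_t(X^t)\mid X^t]$. Take $\alpha=\ln(8m/\delta)$ and a sufficiently large $T$, polynomial in $m$. For large $m$, the smallest of these covers has expected size at most
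\[\rho\,(k+\delta/2)+1\le(1-\delta/3)\,k\ln m .\]
By Markov's inequality its size is at most $(1-\delta/4)k\ln m$ with probability at least $\delta/12$. Repetition and the theorem of \cite{ds} complete the proof.
\end{proof}

\end{document}
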